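# A short proof of the injectivity–universality theorem for reproducing kernel Hilbert $C^*$-modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel mean embedding (KME) represents a measure by a function, and its injectivity is closely tied to the universality of the kernel. Hashimoto et al. established this connection for reproducing kernel Hilbert $C^*$-modules (RKHMs): universality implies injectivity over every von Neumann algebra, and the converse holds over matrix algebras. Their proof develops a duality theory for Banach modules. In this paper, we derive both implications in a few lines from one identity and the scalar Hahn–Banach and Riesz–Markov theorems. The proof does not need their assumption that the RKHM is a von Neumann module. By a separate argument, we also answer their question about the converse over infinite dimensional algebras.

## 1 Introduction

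Kernel methods compare measures by embedding them into a reproducing kernel Hilbert space (RKHS). The embedding loses no information if it is injective, and the RKHS approximates every continuous target if it is universal. These two properties are equivalent for scalar kernels (Micchelli et al., 2006; Sriperumbudur et al., 2011). Analogous results hold for vector-valued RKHSs (Caponnetto et al., 2008; Carmeli et al., 2010; Guella, 2020).

Hashimoto et al. (2021), building on Hashimoto et al. (2020), extended the KME to measures with values in a von Neumann algebra $\mathcal A$, with an RKHM in place of the RKHS. Their main theorem on this embedding has two parts. Universality implies injectivity for every $\mathcal A$ (their Theorem 5.16), and the two properties are equivalent for $\mathcal A=\mathbb C^{m\times m}$ (their Proposition 5.15). The proof uses module duals of Bochner spaces and a Hahn–Banach theorem for modules, which is obtained from Helemskii's homological characterization of injective von Neumann algebras. To our knowledge, no other proof for RKHMs has appeared.

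In this paper, we prove both parts without this machinery. There are two observations. First, injectivity depends only on the values of the embedded function, so the inner product of the RKHM is not needed. Second, an ordinary scalar functional suffices for the converse, since the module already supplies the coefficients needed to recover a matrix from its traces. We also give a direct proof that the embedding takes values in the RKHM. No result of Hashimoto et al. is used.

Section 2 recalls the definitions. Section 3 contains the complete proof of the theorem. Section 4 gives complements for infinite dimensional algebras, which are proved in the appendices and are not used in Section 3. We compare our argument with earlier ones in Section 5 and conclude in Section 6.

**Notations.** Throughout, $\mathcal X$ is a nonempty locally compact Hausdorff space and $\mathcal A$ is a unital $C^*$-algebra. We write $C_0(\mathcal X,\mathcal A)$ for the norm continuous $\mathcal A$-valued functions vanishing at infinity, with the sup norm $\|\cdot\|_\infty$, and put $C_0(\mathcal X)=C_0(\mathcal X,\mathbb C)$. Inner products are linear in the second variable. Statements of Hashimoto et al. (2021) are numbered as in the revised arXiv version.

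## 2 Background

We recall RKHMs in Subsection 2.1 and the KME in Subsection 2.2. Subsection 2.3 states the two classical theorems used in the main proof.

### 2.1 Reproducing kernel Hilbert $C^*$-module (RKHM)

**Definition 2.1 ($c_0$-kernel).** A bounded map $k:\mathcal X\times\mathcal X\to\mathcal A$ is a *$c_0$-kernel* if

1. $k(x,y)=k(y,x)^*$ for all $x,y\in\mathcal X$,
2. $\sum_{i,j}c_i^*k(x_i,x_j)c_j\ge0$ for all finite families $x_i\in\mathcal X$ and $c_i\in\mathcal A$,
3. $\phi(y):=k(\cdot,y)$ belongs to $C_0(\mathcal X,\mathcal A)$ for all $y\in\mathcal X$.

Fix such a kernel. Let $\mathcal M_{k,0}$ be the linear span of the functions $\phi(y)c$ with $y\in\mathcal X$ and $c\in\mathcal A$. It has the $\mathcal A$-valued inner product determined by $\langle\phi(x)c,\phi(y)d\rangle=c^*k(x,y)d$. The *RKHM* $\mathcal M_k$ is its completion in the norm $\|v\|=\|\langle v,v\rangle\|^{1/2}$. Each $v\in\mathcal M_k$ is identified with the function $v(x)=\langle\phi(x),v\rangle$, which determines $v$ because $\mathcal M_{k,0}$ is dense.

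With $\kappa=\sup_x\|k(x,x)\|^{1/2}$, the Cauchy–Schwarz inequality (Lance, 1995, Proposition 1.1) gives $\|v\|_\infty\le\kappa\|v\|$. Thus $\mathcal M_k\subseteq C_0(\mathcal X,\mathcal A)$, and $\mathcal M_k$ and $\mathcal M_{k,0}$ have the same uniform closure.

**Definition 2.2 (Universality).** We call $\mathcal M_k$ *universal* if $\mathcal M_k$, or equivalently $\mathcal M_{k,0}$, is dense in $C_0(\mathcal X,\mathcal A)$.

Suppose $\mathcal A$ is a von Neumann algebra on a Hilbert space $\mathcal W$. Each $v\in\mathcal M_k$ then acts as the operator $w\mapsto v\otimes w$ from $\mathcal W$ to the Hilbert space $\mathcal H=\mathcal M_k\otimes_{\mathcal A}\mathcal W$. This identification is isometric, and $\langle u,v\rangle=u^*v$.

**Definition 2.3 (Von Neumann module).** We call $\mathcal M_k$ a *von Neumann module* if $\mathcal A$ is a von Neumann algebra and $\mathcal M_k$ is strongly closed in $\mathcal B(\mathcal W,\mathcal H)$.

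This is a standing hypothesis in the KME theory of Hashimoto et al. (2021, Assumption 5.3). We assume it only where stated.

### 2.2 $\mathcal A$-valued measure and kernel mean embedding

Following Hashimoto et al., we use the $\sigma$-algebra $\Sigma$ generated by the compact sets. All arguments apply equally to the $\sigma$-algebra generated by the open sets.

**Definition 2.4 (Finite regular measure).** The space $\mathcal D(\mathcal X,\mathcal A)$ consists of the countably additive maps $\mu:\Sigma\to\mathcal A$ with the following properties.

1. The variation $|\mu|(E)=\sup\sum_i\|\mu(E_i)\|$, taken over finite measurable partitions of $E$, satisfies $\|\mu\|:=|\mu|(\mathcal X)<\infty$.
2. For $E\in\Sigma$ and $\epsilon>0$, there are a compact $K\subseteq E$ and an open $G\supseteq E$ such that $\|\mu(F)\|\le\epsilon$ for all measurable $F\subseteq G\setminus K$.

A function $u\in C_0(\mathcal X,\mathcal A)$ is measurable and has totally bounded range, so it is a uniform limit of step functions. Its left and right integrals are defined as the corresponding limits. In particular, with $\mu^*(E)=\mu(E)^*$, we have a bounded linear map
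$$
L_\mu u:=\int d\mu^*(x)\,u(x),\qquad \|L_\mu u\|\le\|\mu\|\,\|u\|_\infty .
$$

**Definition 2.5 (KME).** For $\mu\in\mathcal D(\mathcal X,\mathcal A)$, the function $\Phi(\mu):\mathcal X\to\mathcal A$ is given by
$$
\Phi(\mu)(y)=\int k(y,x)\,d\mu(x).
$$

The linear map $\Phi$ is the KME of Hashimoto et al. We verify in Subsection 3.2 that its values lie in $\mathcal M_k$.

### 2.3 Scalar duality

We use the following forms of the Hahn–Banach and Riesz–Markov theorems (Rudin, 1987, Theorems 5.19 and 6.19).

**(HB)** A linear subspace of a normed space is dense if zero is the only bounded linear functional vanishing on it.

**(RM)** Every bounded linear functional on $C_0(\mathcal X)$ has the form $f\mapsto\int f\,d\nu$ for exactly one $\nu\in\mathcal D(\mathcal X,\mathbb C)$.

The choice of $\Sigma$ does not affect (RM). For existence, restrict the usual Borel measure to $\Sigma$. For uniqueness, suppose $\nu$ annihilates $C_0(\mathcal X)$, and take $E,\epsilon,K,G$ as in Definition 2.4. Urysohn's lemma gives a continuous $0\le f\le1$ with compact support in $G$ and $f=1$ on $K$. Then $|\nu(E)|=|\int(\chi_E-f)\,d\nu|\le4\epsilon$, so $\nu=0$.

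## 3 Kernel mean embedding in RKHM

We prove the main theorem in Subsection 3.1 and identify the target space of $\Phi$ in Subsection 3.2.

### 3.1 Injectivity and universality

**Theorem 3.1 (Injectivity and universality).** *Let $\mathcal A$ be a unital $C^*$-algebra and let $k$ be an $\mathcal A$-valued $c_0$-kernel.*

*(a) If $\mathcal M_k$ is universal, then $\Phi$ is injective.*

*(b) If $\mathcal A$ is finite dimensional, for example $\mathcal A=\mathbb C^{m\times m}$, then the converse also holds.*

**Proof.** Since $k(x,y)=k(y,x)^*$, we have
$$
L_\mu(\phi(y)c)=\Phi(\mu)(y)^*\,c\qquad(y\in\mathcal X,\ c\in\mathcal A).\tag{1}
$$

(a) Let $\Phi(\mu)=0$. By (1), $L_\mu$ vanishes on the dense subspace $\mathcal M_{k,0}$, so $L_\mu=0$. Hence $\int f\,d\mu=L_\mu(\bar f1_{\mathcal A})^*=0$ for all $f\in C_0(\mathcal X)$. By (RM), $\omega\circ\mu=0$ for every bounded linear functional $\omega$ on $\mathcal A$. Thus $\mu=0$.

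(b) Regard $\mathcal A$ as a $*$-algebra of matrices. Let $(e_j)$ be an orthonormal basis of $\mathcal A$ for the inner product $\operatorname{tr}(a^*b)$, such as the matrix units when $\mathcal A=\mathbb C^{m\times m}$. Suppose $\Phi$ is injective, and let $\ell$ be a bounded linear functional on $C_0(\mathcal X,\mathcal A)$ vanishing on $\mathcal M_{k,0}$.

By (RM), there are $\mu_j\in\mathcal D(\mathcal X,\mathbb C)$ with $\ell(fe_j)=\int f\,d\overline{\mu_j}$ for $f\in C_0(\mathcal X)$. Put $\mu=\sum_j\mu_je_j\in\mathcal D(\mathcal X,\mathcal A)$. Then $\ell=\operatorname{tr}\circ L_\mu$, since both sides agree on every $fe_j$. Taking $c=\Phi(\mu)(y)$ in (1) gives
$$
0=\ell(\phi(y)c)=\operatorname{tr}(c^*c).
$$
Thus $\Phi(\mu)(y)=0$ for every $y$. Injectivity gives $\mu=0$, and hence $\ell=0$. By (HB), $\mathcal M_{k,0}$ is dense. ∎

### 3.2 Well-definedness

Hashimoto et al. state their theorem for $\Phi$ as a map into $\mathcal M_k$. To recover that formulation, we reprove their Theorem 5.6. Riemann sums replace the Riesz representation theorem for modules.

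**Proposition 3.2 (Range of the KME).** *Assume $\mathcal M_k$ is a von Neumann module. For $\mu\in\mathcal D(\mathcal X,\mathcal A)$, we have $\Phi(\mu)\in\mathcal M_k$, and $\langle\Phi(\mu),v\rangle=L_\mu v$ for all $v\in\mathcal M_k$.*

**Proof.** For each finite partition $P=\{E_i\}$ of $\mathcal X$ into nonempty measurable sets, choose $x_i\in E_i$ and put $u_P=\sum_i\phi(x_i)\mu(E_i)$. Then $\|u_P\|\le\kappa\|\mu\|$. Every $v\in\mathcal M_k$ is a uniform limit of step functions, so under refinement of $P$,
$$
\langle u_P,v\rangle=\sum_i\mu(E_i)^*v(x_i)\longrightarrow L_\mu v .
$$
The bounded net $(u_P)$ has a cluster point $u$ in the weak operator topology. A strongly closed subspace is closed in that topology, so $u\in\mathcal M_k$. Moreover, $\langle u,v\rangle=u^*v=L_\mu v$ for all $v\in\mathcal M_k$. Taking $v=\phi(y)$ and using (1), we obtain $u(y)=\Phi(\mu)(y)$. ∎

Theorem 3.1 and Proposition 3.2 together give Proposition 5.15 and Theorem 5.16 of Hashimoto et al. (2021) in full.

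## 4 Infinite dimensional algebras

Hashimoto et al. leave open whether injectivity implies universality when $\mathcal A$ is infinite dimensional. Under their standing assumption the answer is yes, although only because that assumption is very restrictive.

**Theorem 4.1 (Equivalence for von Neumann modules).** *Assume $\mathcal M_k$ is a von Neumann module. Then $\Phi$ is injective if and only if $\mathcal M_k$ is universal. If these conditions hold, then $\mathcal A$ is finite dimensional or $\mathcal X$ is finite.*

The proof is in Appendix A. Without the assumption the answer is no.

**Example 4.2.** Let $\mathcal X=\{x\}$, $\mathcal A=L^\infty([0,1])$, and $k(x,x)=a$, where $a(t)=t$. Then $\Phi$ is the injective map $c\mapsto ac$. However, $\|1-ac\|\ge1$ for every $c\in\mathcal A$, so $\mathcal M_k$ is not universal.

In view of Theorem 4.1, it is useful to remove the assumption from Proposition 3.2 as well. This is done in Appendix B.

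**Proposition 4.3 (Range of the KME for general $\mathcal A$).** *The conclusion of Proposition 3.2 holds for every $c_0$-kernel with values in a unital $C^*$-algebra.*

**Example 4.4.** Let $k=\tilde k1_{\mathcal A}$, where $\tilde k$ is a universal scalar $c_0$-kernel, such as the Gaussian kernel on $\mathbb R^d$. By a partition of unity, the functions $fc$ with $f\in C_0(\mathcal X)$ and $c\in\mathcal A$ span a dense subspace of $C_0(\mathcal X,\mathcal A)$. Hence $\mathcal M_k$ is universal. By Theorem 3.1 and Proposition 4.3, $\Phi$ is an injection into $\mathcal M_k$.

If $\mathcal X$ is infinite and $\mathcal A$ is infinite dimensional, Theorem 4.1 shows that this $\mathcal M_k$ is not a von Neumann module, contrary to the remark after Proposition 4.2 of Hashimoto et al. (2021). Thus our weaker hypotheses are needed even for this basic kernel.

## 5 Connection with existing proofs

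We compare the proof with the earlier one for RKHMs in Subsection 5.1 and with the Hilbert space theory in Subsection 5.2.

### 5.1 Connection with the proof for RKHMs

The following table lists what each step requires.

| Step | Hashimoto et al. (2021) | This paper |
|---|---|---|
| Universality implies injectivity | Density of $C_0$ in Bochner $L^1$ spaces (Proposition B.6), the module dual of $L^1$ (Proposition C.6), Lemmas C.3 and C.5 | Identity (1) and uniqueness in (RM) |
| Injectivity implies universality | The module dual of $C_0$ (Proposition C.4), extension of module maps through Helemskii's theorem (Proposition C.7), separation in quotient modules (Lemma C.8), double annihilators (Proposition C.9) | Identity (1), (HB), and existence in (RM) |
| $\Phi(\mu)\in\mathcal M_k$ | Self-duality of von Neumann modules (Skeide, 2000); this step is used in both implications | A cluster point of Riemann sums; this step is used in neither implication |

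The largest saving is in the second row. The earlier proof separates a function from a submodule by an $\mathcal A$-linear map, and therefore needs an extension theorem for such maps. Here a scalar functional does the separating, and the choice $c=\Phi(\mu)(y)$ turns one scalar equation into the required matrix equation.

That self-duality is restrictive has been noticed before. Frank (1990) proved that the standard module $\ell^2(\mathcal A)$ is self-dual only for finite dimensional $\mathcal A$. Ghaemi et al. (2021) remarked that self-duality is too strong a requirement for RKHMs. Theorem 4.1 is a result of the same kind for kernels with an injective KME.

### 5.2 Connection with RKHSs and vector-valued RKHSs

The scheme of combining (HB) and (RM), and testing a measure against kernel sections, comes from the scalar theory of Micchelli et al. (2006) and Sriperumbudur et al. (2011). Trace duality for matrices is also standard. The contribution of Section 3 is to show that these tools suffice for RKHMs.

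Caponnetto et al. (2008) carried the scheme over to Hilbert space-valued functions using vector measures. Carmeli et al. (2010) simplified that treatment for second countable spaces, using $L^p$ spaces and an integral representation of functionals on vector-valued $C_0$ spaces. The matrix case could also be approached by applying such a theorem column by column. That route adds a reduction to a proof which already contains the duality argument. Our proof runs the scalar argument once, with no auxiliary Hilbert space of functions, no $L^p$ space, and no countability assumption.

## 6 Conclusions and future works

We proved the injectivity–universality theorem for RKHMs from identity (1) and scalar duality, under weaker hypotheses than the original ones. We also showed that its converse part extends to all von Neumann algebras under the von Neumann module assumption, and can fail without it. For general RKHMs over infinite dimensional algebras, it would be interesting to find a natural enlargement of $\mathcal D(\mathcal X,\mathcal A)$ on which injectivity characterizes universality.

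## Appendix A. Proof of Theorem 4.1

Throughout this appendix, $\mathcal M_k$ is a von Neumann module. Strong closedness has two consequences.

- If $v\in\mathcal M_k$ has polar decomposition $v=s|v|$, then $s\in\mathcal M_k$. Indeed, $s$ is the strong limit of $v(|v|+\epsilon)^{-1}$ as $\epsilon\downarrow0$.
- If partial isometries $u_n\in\mathcal M_k$ have mutually orthogonal initial spaces and mutually orthogonal ranges, then their strong sum lies in $\mathcal M_k$.

Theorem 4.1 follows from Theorem 3.1 and the next two lemmas. The first uses two classical devices, a gliding hump and the iteration from the open mapping theorem.

**Lemma A.1.** *If $\mathcal A$ is infinite dimensional and $\mathcal X$ is infinite, then $\Phi$ is not injective.*

**Proof.** The algebra $\mathcal A$ contains an infinite sequence of nonzero mutually orthogonal projections. Otherwise $1_{\mathcal A}$ would be a finite sum of minimal projections $e_i$, and $\dim e_i\mathcal Ae_j\le1$ would make $\mathcal A$ finite dimensional. Grouping the sequence, we obtain mutually orthogonal projections $p_1,p_2,\ldots$, each dominating infinitely many of its terms.

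Let $\mathcal S$ be the set of finite sums $\sum_i\phi(x_i)c_i$ with $\sum_i\|c_i\|\le1$, and put $d_n(v)=\operatorname{dist}(v,n\mathcal S)$. For $u,v\in\mathcal M_k$ and $\|c\|\le1$, we have
$$
\lim_{n\to\infty}d_n(v)=0,\qquad d_n(vc)\le d_n(v),\qquad d_{m+n}(u+v)\le d_m(u)+d_n(v).\tag{2}
$$

For as long as possible, choose successively partial isometries $u_n\in\mathcal M_k$ such that
$$
u_n=u_np_n,\qquad u_j^*u_n=0\quad(j<n),\qquad d_n(u_n)>1/4 .
$$
If this continued forever, $u=\sum_nu_n\in\mathcal M_k$ would satisfy $d_n(u)\ge d_n(up_n)=d_n(u_n)>1/4$ for all $n$, contrary to (2). So no choice is possible at some stage $n$. Put $p=p_n$ and $u=\sum_{j<n}u_j$. Choose $m$ with $d_m(u)<1/4$, and put $N=m+n$.

Let $v\in\mathcal M_kp$ with $\|v\|\le1$, and write
$$
v=u\langle u,v\rangle+v',\qquad v'=(1-uu^*)v\in\mathcal M_kp .
$$
Then $\|v'\|\le1$. The partial isometry in $v'=s|v'|$ satisfies $s=sp$ and $u_j^*s=0$ for $j<n$. Since $s$ could not be chosen as $u_n$, we have $d_n(v')\le d_n(s)\le1/4$. By (2), $d_N(v)<1/2$.

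Multiplying an approximant by $p$ on the right, we see that every $v\in\mathcal M_kp$ is the sum of an element of $N\|v\|\mathcal S$ and an element of $\mathcal M_kp$ of norm at most $\|v\|/2$. Iteration gives $v=\sum_{i=1}^\infty\phi(y_i)c_i$ with $\sum_i\|c_i\|\le2N\|v\|$. Thus $\nu=\sum_i\delta_{y_i}c_i\in\mathcal D(\mathcal X,\mathcal A)$ satisfies
$$
\Phi(\nu)=v,\qquad\|\nu\|\le2N\|v\|.\tag{3}
$$

Finally, take an integer $r>(2N\kappa)^2$, distinct points $x_1,\ldots,x_r$, and nonzero mutually orthogonal projections $q_1,\ldots,q_r\le p$. The measure $\mu=\sum_i\delta_{x_i}q_i$ has $\|\mu\|=r$. Its image $v=\Phi(\mu)$ lies in $\mathcal M_kp$, and
$$
\|v\|^2=\|vv^*\|=\Big\|\sum_i\phi(x_i)q_i\phi(x_i)^*\Big\|\le\kappa^2r .
$$
By (3), $\Phi(\mu)=\Phi(\nu)$ for some $\nu$ with $\|\nu\|\le2N\kappa\sqrt r<\|\mu\|$. Hence $\Phi$ is not injective. ∎

**Lemma A.2.** *If $\mathcal X$ is finite and $\Phi$ is injective, then $\mathcal M_k$ is universal.*

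**Proof.** Let $\mathcal X=\{x_1,\ldots,x_n\}$, let $T=[\phi(x_1),\ldots,\phi(x_n)]:\mathcal W^n\to\mathcal H$, and put $\mathbf G=T^*T=[k(x_i,x_j)]_{i,j}$. Identify both measures and functions on $\mathcal X$ with $\mathcal A^n$. Then $\Phi$ is multiplication by $\mathbf G$, and its range is $\mathcal M_{k,0}$.

The projection onto $\ker\mathbf G\subseteq\mathcal W^n$ belongs to $\mathcal A^{n\times n}$. Its columns lie in $\ker\Phi$, so it is zero. Hence $V$ in the polar decomposition $T=V\mathbf G^{1/2}$ is an isometry. The columns of $V$ belong to $\mathcal M_k$, because $V$ is the strong limit of $T(\mathbf G^{1/2}+\epsilon)^{-1}$.

Approximating these columns by elements of $\mathcal M_{k,0}$ gives $\mathbf C\in\mathcal A^{n\times n}$ with $\|T\mathbf C-V\|<1$. Multiplying by $V^*$ gives $\|\mathbf G^{1/2}\mathbf C-I\|<1$. So the self-adjoint element $\mathbf G^{1/2}$ has a right inverse in $\mathcal A^{n\times n}$ and is invertible. Therefore $\mathcal M_{k,0}=\mathbf G\mathcal A^n=\mathcal A^n$. ∎

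## Appendix B. Proof of Proposition 4.3

A $c_0$-kernel is separately continuous, but need not be jointly continuous. We use the following special case of the theorem of Namioka (1974): if $K$ is a nonempty compact Hausdorff space, then a separately continuous map from $K\times K$ to a metric space is jointly continuous at every point of $D\times K$ for some dense set $D\subseteq K$. We combine it with a standard exhaustion argument.

**Proof of Proposition 4.3.** Null sets are taken with respect to $|\mu|$. Every non-null measurable set $E$ contains a measurable $F$ with $\mu(F)\ne0$. By regularity, it therefore contains a non-null compact set $K_0$.

Let $U$ be the union of the relatively open null subsets of $K_0$. Every compact subset of $U$ is null, so $U$ is null by the preceding observation. Thus $K=K_0\setminus U$ is nonempty and compact, and its nonempty relatively open subsets are non-null.

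Fix $\epsilon>0$. By Namioka's theorem, $k|_{K\times K}$ is continuous at some $(x_0,x_0)$. Since
$$
\|\phi(x)-\phi(y)\|^2=\|k(x,x)-k(x,y)-k(y,x)+k(y,y)\|,
$$
the image under $\phi$ of some relatively open neighborhood of $x_0$ in $K$ has diameter at most $\epsilon$. We have shown that every non-null measurable set contains a non-null measurable set whose image has diameter at most $\epsilon$.

A maximal disjoint family of such sets is countable and covers $\mathcal X$ up to a null set. Choose finitely many members $E_i$ with $|\mu|(\mathcal X\setminus\bigcup_iE_i)\le\epsilon$. Choose $x_i\in E_i$ and put $u_\epsilon=\sum_i\phi(x_i)\mu(E_i)$. For $v\in\mathcal M_k$, we have $\|v(x)-v(x_i)\|\le\epsilon\|v\|$ on $E_i$ and $\|v\|_\infty\le\kappa\|v\|$. Hence
$$
\|\langle u_\epsilon,v\rangle-L_\mu v\|\le\epsilon(\|\mu\|+\kappa)\|v\|.
$$
Applying this for $\epsilon$ and $\epsilon'$ with $v=u_\epsilon-u_{\epsilon'}$ gives $\|u_\epsilon-u_{\epsilon'}\|\le(\epsilon+\epsilon')(\|\mu\|+\kappa)$. So $u_\epsilon$ converges as $\epsilon\to0$ to some $u\in\mathcal M_k$, and $\langle u,v\rangle=L_\mu v$ for all $v\in\mathcal M_k$. Identity (1) then gives $u=\Phi(\mu)$. ∎
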